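\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\fq}{\mathfrak{q}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\providecommand{\keywords}[1]{{\small\textbf{\textit{Keywords---}}#1}}

\title{Galerkin Laplace Eigenvalue Errors Between the Pollution Threshold and the Mesh Scale: An Asymptotic Law and the Impact of Mesh and Parametrization}
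\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study conforming Galerkin approximations of degree $p$ of the Dirichlet Laplace eigenvalues on a bounded Lipschitz domain of dimension $d\geq2$. The spaces need only have a local quasi-interpolation projector, so finite elements on unstructured shape-regular meshes of size $h$ are included. We prove that
\[
\frac{\lambda_{k,h}-\lambda_k}{\lambda_k}=\bigl(Q_h+o(h^{2p})\bigr)\lambda_k^{p}
\]
whenever $\omega=\sqrt{\lambda_k}$ satisfies $h\omega\to0$ and $h^{2p}\omega^{2p+1}/\log\omega\to\infty$. The number $Q_h$ is computable and independent of $k$. The logarithm is not needed on polygons or smooth domains. For maximally smooth splines on uniform knots with a regular $C^{p+1}$ geometry map, the constant is an explicit functional of the map, and it orders the eigenvalues of different parametrizations throughout this range. For linear elements on quasi-uniform triangulations of a polygon with $N$ unknowns, and $N^{2/3}\ll k\ll N$, the relative error is at least $(\pi/\sqrt{12}-o(1))k/N$. Equilateral meshes attain this bound. Examples show that the law can fail in dimension one and at low frequencies.
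\end{abstract}

\noindent\keywords{Laplace operator, Galerkin discretization, Isogeometric analysis, Unstructured meshes, Parametrization, Eigenvalue error, Discrete Weyl's law.}

\section{Introduction}\label{sec:intro}

A Galerkin discretization of the Laplace operator with $N$ unknowns produces $N$ eigenvalues $\lambda_{k,h}\geq\lambda_k$. For degree $p$, mesh size $h$ and sufficiently regular eigenfunctions, the classical estimate of their relative error is $Ch^{2p}\lambda_k^p$; see \cite{SF,BO}. Lower bounds of matching order are studied in \cite{LXX,XZ}, and in \cite{Gal} for the approximation of oscillatory functions. Zhang \cite{Zha} takes the two-sided order $h^{2p}\lambda_k^p$ as a hypothesis and deduces how many discrete eigenvalues are reliable. These estimates leave the constants undetermined, so they cannot decide which of two meshes of the same size is better. In isogeometric analysis (IGA) the same question arises for the parametrization of the domain, whose influence on the spectrum is well documented numerically \cite{Coh}.

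Exact asymptotics are available in three situations. For a fixed simple eigenvalue and $h\to0$, the error is equivalent to the squared energy error of the normalized eigenfunction \cite{BO}, and therefore depends on that unknown function. On uniform grids one can use dispersion relations \cite{MB,Ain} or, in one dimension, expansions of individual eigenvalues \cite{AP,Eks}. Finally, on mapped uniform grids, the theory of Generalized Locally Toeplitz (GLT) sequences gives the limit of $h^2\lambda_{k,h}$ when $k$ is proportional to $N$; see \cite{Gar,Bia}. When $k=o(N)$, which is where the discretization converges, this limit is zero and carries no information on the error.

The starting point of this paper is the work of Lamsahel, El Akri and Ratnani \cite{LER}. In one dimension, they show that the eigenfrequencies produced by two convex or concave reparametrizations are ordered on any closed interval where the distribution functions of the two GLT symbols are strictly ordered. They also prove that the frequency symbol is asymptotically linear at zero, and they ask what happens at points where the two distribution functions meet. The origin is always such a point, and it corresponds to the whole range $k=o(N)$. This leads to the following problem: \textsl{what property of a mesh or a parametrization determines the error of the $k$-th eigenvalue when $k$ is large but small compared with $N$?}

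We show that in dimension $d\geq2$ the answer is a single number, once the frequency $\omega$ passes the threshold $h^{2p}\omega^{2p+1}\approx1$ known from the pollution effect for the Helmholtz equation \cite{IB}. On general Lipschitz domains we need an extra logarithm in this condition. We assume no Toeplitz structure, no smooth variation of the mesh, and no regularity of the eigenfunctions. To our knowledge, no asymptotically exact formula for individual eigenvalues of growing index was previously available on unstructured meshes.

\subsection{Main results}

Let $\Omega\subset\R^d$ be a bounded Lipschitz domain. Let $S_h\subset H^1(\Omega)$ be a space with a local quasi-interpolation projector of order $p+1$ (Definition \ref{def:adm}), and let $\lambda_{k,h}$ be the Galerkin eigenvalues in $S_h\cap H^1_0(\Omega)$. With $d\theta$ the uniform probability measure on the unit sphere $\Sph\subset\R^d$, set
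\begin{equation}\label{eq:Q}
E_h(u)=\min_{v\in S_h}\|\nabla(u-v)\|^2_{L^2(\Omega)},\qquad
Q_h(\kappa)=\frac{1}{|\Omega|\kappa^{2p+2}}\int_{\Sph}E_h\bigl(e^{i\kappa\theta\cdot x}\bigr)\,d\theta,
\end{equation}
and $Q_h=Q_h(h^{-1/2})$. Any other choice $1\ll\kappa\ll1/h$ changes $Q_h$ by $o(h^{2p})$. We consider the frequencies $\omega=\sqrt{\lambda_k}$ such that
\begin{equation}\label{eq:regime}
h\omega\to0,\qquad \frac{h^{2p}\omega^{2p+1}}{\ell(\omega)}\to\infty .
\end{equation}
Here $\ell(\omega)=\log(2+\omega)$ in general, and $\ell=1$ is allowed for polygons, boxes and smooth domains. If $\ell=1$ and $N\asymp h^{-d}$, then \eqref{eq:regime} reads $N^{2p/(2p+1)}\ll k\ll N$. Our results are the following.

\begin{enumerate}
\item For $d\geq2$, every eigenvalue in the range \eqref{eq:regime} satisfies
\begin{equation}\label{eq:law}
\frac{\lambda_{k,h}-\lambda_k}{\lambda_k}=\bigl(Q_h+o(h^{2p})\bigr)\lambda_k^p .
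\end{equation}
The remainder is uniform in $k$ and over all spaces with a given quasi-interpolation constant (Theorem \ref{thm:main}). The formula follows from a two-term discrete Weyl's law (Theorem \ref{thm:weyl}).

\item Take tensor-product $C^{p-1}$ splines on uniform knots, mapped by a $C^{p+1}$ diffeomorphism $F:[0,1]^d\to\overline\Omega$. Then \eqref{eq:law} holds in the range \eqref{eq:regime} for all $d\geq1$, with $Q_h$ replaced by $h^{2p}\cQ_p(F)$, where
\begin{equation}\label{eq:QF}
\cQ_p(F)=\frac{|\mathrm B_{2p}|}{(2p)!}\,\frac{1\cdot3\cdots(2p+1)}{d(d+2)\cdots(d+2p)}\,\frac1{|\Omega|}\int_{[0,1]^d}\sum_{i=1}^d g^{ii}g_{ii}^{\,p+1}\sqrt{\det g}\;d\hat x
\end{equation}
(Theorem \ref{thm:iga}). Here $g=DF^{\mathsf T}DF$, $(g^{ij})=g^{-1}$, and $\mathrm B_{2p}$ is a Bernoulli number. Of two such parametrizations of $\Omega$, one with strictly smaller $\cQ_p$ is more accurate for every eigenvalue in this range (Corollary \ref{cor:order}).

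\item For linear elements on quasi-uniform triangulations of a polygon, and $N^{2/3}\ll k\ll N$,
\[
\frac{\lambda_{k,h}-\lambda_k}{\lambda_k}\geq\Bigl(\frac{\pi}{\sqrt{12}}-o(1)\Bigr)\frac kN ,
\]
with equality for equilateral meshes (Theorem \ref{thm:hex}).

\item The law \eqref{eq:law} fails for some quasi-uniform meshes in dimension one, even in the range \eqref{eq:regime}. It also fails on the square along indices $k\to\infty$ with $k=o(N^{1/2})$ (Proposition \ref{prop:counter}).
\end{enumerate}

\subsection{Outline of the Paper}

Section \ref{sec:prelim} describes the admissible spaces and the facts we need on Weyl's law. Section \ref{sec:local} expresses the energy error through a local density, which is bounded but may oscillate on every scale above $h$. Section \ref{sec:symbol} contains the central step: for $d\geq2$, only the mean of such a density affects the eigenvalue count to leading order. Section \ref{sec:estim} proves \eqref{eq:law}. Section \ref{sec:impact} treats parametrizations, triangulations and the counterexamples, and Section \ref{sec:concl} lists the questions that remain open.

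\section{Preliminaries}\label{sec:prelim}

Consider the problem $-\Delta u=\lambda u$ in $\Omega$, $u=0$ on $\partial\Omega$, with eigenvalues $\lambda_1\leq\lambda_2\leq\cdots$ repeated according to multiplicity. Functions are complex valued. We write $\|\cdot\|_G$ and $\|\cdot\|_{s,G}$ for the norms of $L^2(G)$ and $H^s(G)$. The tensor of $j$-th derivatives is $D^ju$. Tensors carry the Hilbert--Schmidt norm, and $\xi^{\otimes}$ denotes the $(p+1)$-fold tensor power of a vector $\xi$.

\subsection{Galerkin Discretization}

Fix an integer $p\geq1$ and a constant $C_0\geq1$. For an open set $G\subset\Omega$, put $G^+=\{x\in\Omega:\dist(x,G)<C_0h\}$.

\begin{definition}[Admissible space]\label{def:adm}
A finite-dimensional space $S_h\subset H^1(\Omega)$ containing the constants is admissible if there is a linear projector $I_h$ of $H^1(\Omega)$ onto $S_h$ such that
\begin{equation}\label{eq:adm}
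\|u-I_hu\|_G+h\|\nabla(u-I_hu)\|_G\leq C_0h^s\|u\|_{s,G^+}
\end{equation}
for all open $G\subset\Omega$, all integers $1\leq s\leq p+1$ and all $u\in H^s(\Omega)$.
\end{definition}

Note that \eqref{eq:adm} includes locality: if $u=0$ on $G^+$, then $I_hu=0$ on $G$. Lagrange elements of degree $p$ on shape-regular simplicial meshes of maximal diameter $h$ are admissible, by the Scott--Zhang construction \cite{SZ}. So are tensor-product splines of degree $p$ on uniform knots, mapped by a $C^{p+1}$ diffeomorphism; one transports the usual spline quasi-interpolant \cite{BBSV}.

We set $V_h=S_h\cap H^1_0(\Omega)$ and $N=\dim V_h$. The eigenvalues of the form $\|\nabla v\|_\Omega^2$ on $V_h$, relative to $\|v\|^2_\Omega$, are $\lambda_{1,h}\leq\dots\leq\lambda_{N,h}$. The counting functions are
\[
\cN(\omega)=\#\{k:\lambda_k\leq\omega^2\},\qquad \cN_h(\omega)=\#\{k:\lambda_{k,h}\leq\omega^2\}.
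\]

\subsection{Preliminaries on Weyl's Law}

Let $\Theta_d$ be $(2\pi)^{-d}$ times the volume of the unit ball. Throughout, $\ell$ is one of the functions $1$ and $\log(2+\omega)$, chosen so that
\begin{equation}\label{eq:W}
\cN(\omega)=\Theta_d|\Omega|\omega^d+O\bigl(\omega^{d-1}\ell(\omega)\bigr),\qquad\omega\to\infty.
\end{equation}
With the logarithm, \eqref{eq:W} holds on every bounded Lipschitz domain \cite{Cou,NS}. With $\ell=1$ it holds on smooth domains \cite{See}, on polygons \cite{BB}, and on boxes by counting lattice points.

We need the same estimate after removing some cubes from $\Omega$. It follows from the wave equation method of \cite{Hor}.

\begin{lemma}\label{lem:collar}
Let $U\subset\Omega$ be a finite union of pairwise disjoint closed axis-parallel cubes with dyadic rational vertices, and let $\Omega'=\Omega\setminus U$. Let $\cN^-$ and $\cN^+$ be the counting functions of the Laplacian on $\Omega'$ with the Dirichlet condition on $\partial\Omega$ and, respectively, the Dirichlet and the Neumann condition on $\partial U$. Then
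\[
\cN^\pm(\omega)=\Theta_d|\Omega'|\omega^d+O\bigl(\omega^{d-1}\ell(\omega)\bigr).
\]
\end{lemma}

\begin{proof}
Take an open axis-parallel cube $\Omega_0\supset\overline\Omega$ with integer vertices. Let $H_1,\dots,H_4$ be the nonnegative Laplacians on $\Omega\setminus U$, $\Omega_0$, $\Omega$ and $\Omega_0\setminus U$, with the chosen condition on $\partial U$ and the Dirichlet condition elsewhere. Extend their counting functions $\cN_i$ to odd functions on $\R$. The analogue of \eqref{eq:W} holds for $\cN_3$ by assumption. It holds for $\cN_2$ and $\cN_4$ by Dirichlet--Neumann bracketing with finitely many cubes.

Put $4t_0=\dist(U,\partial\Omega)$. Choose an even Schwartz function $\psi>0$ with integral one and with $\hat\psi$ supported in $(-t_0,t_0)$, and let $f=\psi*1_{[-\omega,\omega]}$. Then $\tr f(\sqrt{H_i})=\psi*\cN_i(\omega)$. By finite speed of propagation, the kernel of $f(\sqrt{H_i})$ at $(x,x)$ depends only on the domain and the boundary condition within distance $t_0$ of $x$. Where $\dist(x,U)<2t_0$, these diagonal values agree for $H_1,H_4$ and for $H_2,H_3$. Elsewhere they agree for $H_1,H_3$ and for $H_2,H_4$. Hence
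\[
\psi*\cN_1(\omega)=\psi*(\cN_3+\cN_4-\cN_2)(\omega)=\Theta_d|\Omega'|\omega^d+O\bigl(\omega^{d-1}\ell(\omega)\bigr).
\]
The increment of the left side over $[\omega,\omega+1]$ is at least $\min_{[-1,1]}\psi$ times that of $\cN_1$. So the unit increments of $\cN_1$ are $O(\omega^{d-1}\ell(\omega))$. Since $\psi$ decays rapidly, $\cN_1-\psi*\cN_1$ obeys the same bound.
\end{proof}

We also use the following shrinking property \cite[Lemma 2.1]{EG}. For a bounded Lipschitz domain $O$ there are $r_0>0$ and a smooth vector field $X$ such that $\Phi_t=\mathrm{id}-tX$ satisfies
\begin{equation}\label{eq:shrink}
\Phi_t(O)+B(0,r_0t)\subset O\qquad\text{for small }t>0 .
\end{equation}
A change of variables in the Rayleigh quotient shows that the Dirichlet eigenfrequencies of $\Phi_t(O)$ are $1+O(t)$ times those of $O$, uniformly in the index.

\section{Local error analysis}\label{sec:local}

In this section $d\geq1$, the space $S_h$ is admissible, and $C$ depends only on $\Omega$, $p$ and $C_0$. Let $r\leq1$ be a power of two with $h/r$ small. A \emph{cell} is an open dyadic cube $c$ of side $r$ whose concentric triple $c^*$ lies in $\Omega$. Its center is $x_c$. The part of $\Omega$ outside the closed cells lies, together with its $C_0h$-neighborhood, in
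\[
\Gamma=\{x\in\Omega:\dist(x,\partial\Omega)<4\sqrt d\,r\}.
\]
Define
\[
E_c(u)=\min_{v\in S_h}\|\nabla(u-v)\|_c^2 .
\]
This is a nonnegative Hermitian form in $u$, and
\begin{equation}\label{eq:Ec}
E_c(u)\leq Ch^{2p}\|u\|_{p+1,c^*}^2,\qquad \sum_cE_c(u)\leq E_h(u).
\end{equation}
The first lemma shows that the second inequality is almost an equality. The local minimizers are glued by De Giorgi's device of averaging over many cut-off functions.

\begin{lemma}\label{lem:glue}
There is a linear map $J:H^{p+2}(\Omega)\to S_h$ such that $Ju=I_hu$ outside the cells, $\|u-Ju\|_\Omega\leq Ch^{p+1}\|u\|_{p+1,\Omega}$, and
\[
\|\nabla(u-Ju)\|_\Omega^2\leq\sum_cE_c(u)+Ch^{2p}\Bigl\{\sqrt{h/r}\,\bigl(\|u\|^2_{p+1,\Omega}+r^2\|u\|^2_{p+2,\Omega}\bigr)+\|u\|_{p+1,\Gamma}^2\Bigr\}.
\]
\end{lemma}

\begin{proof}
Let $v_c\in S_h$ attain $E_c(u)$, normalized so that $e=u-v_c$ has mean zero on $c$. The restriction of $v_c$ to $c$ is unique and linear in $u$. Let $z$ be the mean-zero solution of the Neumann problem $-\Delta z=e$ on $c$, extended by even reflections. Then $\|z\|_{2,c^*}\leq C\|e\|_c$, and orthogonality gives
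\[
\|e\|_c^2=(\nabla e,\nabla(z-I_hz))_c\leq Ch\|\nabla e\|_c\|e\|_c .
\]
Therefore $w_c=v_c-I_hu\in S_h$ satisfies
\begin{equation}\label{eq:wc}
\|w_c\|_c+h\|\nabla w_c\|_c\leq Ch^{p+1}\|u\|_{p+1,c^*}.
\end{equation}

Put $t(x)=\dist(x,\R^d\setminus c)/(C_0h)$ and $M=\lceil\sqrt{r/h}\rceil$. For $1\leq j\leq M$ define
\[
\chi_j=\min\{1,(t-5j+3)_+\},\qquad w_{c,j}=I_h(\chi_jw_c),\qquad Z_j=\{5j-4<t<5j-1\}.
\]
Since $I_h$ is a local projector, $w_{c,j}=0$ where $t<5j-4$, and $w_{c,j}=w_c$ where $t>5j-1$. The sets $Z_j^+$ are disjoint subsets of $c$. By \eqref{eq:adm} with $s=1$,
\begin{equation}\label{eq:wcj}
\|w_{c,j}\|_c\leq C(\|w_c\|_c+h\|\nabla w_c\|_c),\qquad
\|\nabla w_{c,j}\|_{Z_j}\leq C\bigl(h^{-1}\|w_c\|_{Z_j^+}+\|\nabla w_c\|_{Z_j^+}\bigr).
\end{equation}
Set $Ju=I_hu+M^{-1}\sum_{c,j}w_{c,j}$. The $L^2$ estimate follows from \eqref{eq:wc} and \eqref{eq:wcj}.

With $Z=c\cap\{t<5M\}$, we have for each $j$
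\[
\|\nabla(u-I_hu-w_{c,j})\|_c^2\leq E_c(u)+2\|\nabla(u-I_hu)\|_Z^2+2\|\nabla w_{c,j}\|_{Z_j}^2 .
\]
Averaging over $j$ and using convexity, we get
\[
\|\nabla(u-Ju)\|_c^2\leq E_c(u)+Ch^{2p}\bigl(\|u\|^2_{p+1,Z^+}+M^{-1}\|u\|_{p+1,c^*}^2\bigr).
\]
The set $Z^+$ is covered by $2d$ coordinate slabs of $c^*$ of width $CMh$. The one-dimensional Sobolev inequality across each slab yields
\[
\|u\|^2_{p+1,Z^+}\leq C\frac{Mh}{r}\bigl(\|u\|^2_{p+1,c^*}+r^2\|u\|^2_{p+2,c^*}\bigr).
\]
It remains to sum over the cells and to apply \eqref{eq:adm} on the rest of $\Omega$.
\end{proof}

For a symmetric tensor $T$ of order $p+1$, let $P_{T,c}(x)=T\cdot(x-x_c)^{\otimes}/(p+1)!$, so that $D^{p+1}P_{T,c}=T$. We define the \emph{error density} and its angular mean by
\begin{equation}\label{eq:A}
A(x)[T]=\frac{E_c(P_{T,c})}{h^{2p}|c|}\quad(x\in c),\qquad a(x)=\int_\Sph A(x)[\theta^\otimes]\,d\theta ,
\end{equation}
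with $A=0$ outside the cells. Each $A(x)$ is a Hermitian form, and $0\leq A(x)[T]\leq C|T|^2$ by \eqref{eq:Ec}.

\begin{lemma}\label{lem:freeze}
For every cell $c$ and every $u\in H^{p+2}(\Omega)$,
\[
\Bigl|E_c(u)-h^{2p}\int_cA[D^{p+1}u]\Bigr|\leq Ch^{2p}\|u\|_{p+1,c^*}\bigl(\|u\|_{p,c^*}+r\|u\|_{p+2,c^*}\bigr).
\]
\end{lemma}

\begin{proof}
Let $T$ be the mean of $D^{p+1}u$ on $c^*$. Poincar\'e's inequality gives $\|D^{p+1}u-T\|_{c^*}\leq Cr\|u\|_{p+2,c^*}$. Also $\|P_{T,c}\|_{p,c^*}\leq Cr\|u\|_{p+1,c^*}$. By \eqref{eq:Ec} and the triangle inequality, both $E_c(u)^{1/2}$ and $h^p(\int_cA[D^{p+1}u])^{1/2}$ lie within $Ch^p(\|u\|_{p,c^*}+r\|u\|_{p+2,c^*})$ of $E_c(P_{T,c})^{1/2}$. Both are at most $Ch^p\|u\|_{p+1,c^*}$, and the claim follows.
\end{proof}

\begin{proposition}[The error constant]\label{prop:Q}
Along any sequence of admissible spaces with $h\to0$, the following hold.
\begin{enumerate}
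\item[(i)] $Q_h(\kappa)=Q_h+o(h^{2p})$ if $\kappa\to\infty$ and $h\kappa\to0$.
\item[(ii)] $Q_h=h^{2p}|\Omega|^{-1}\int_\Omega a+o(h^{2p})$ if $r\to0$ and $h/r\to0$.
\item[(iii)] If $S_h$ contains the polynomials of degree at most $p$, then
\[
Q_h=\frac1{|\Omega|}\int_\Sph E_h\Bigl(\frac{(\theta\cdot x)^{p+1}}{(p+1)!}\Bigr)d\theta+o(h^{2p}).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Apply \eqref{eq:Ec} and Lemmas \ref{lem:glue} and \ref{lem:freeze} to $u=e^{i\kappa\theta\cdot x}$. For $1\leq\kappa\leq1/r$ we obtain
\[
\Bigl|h^{-2p}Q_h(\kappa)-\frac1{|\Omega|}\int_\Omega a\Bigr|\leq C\bigl(\sqrt{h/r}+|\Gamma|+\kappa^{-1}+r\kappa\bigr).
\]
For (i), choose $r$ with $h\ll r\ll\min(\kappa^{-1},h^{1/2})$ and use this bound for both wave numbers. For (ii), use it with $\kappa=r^{-1/2}$, together with (i). For (iii), the polynomial in question differs from $P_{\theta^\otimes,c}$ by an element of $S_h$. Its local errors are therefore $h^{2p}\int_cA[\theta^\otimes]$, and we conclude by \eqref{eq:Ec}, Lemma \ref{lem:glue} and (ii).
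\end{proof}

\begin{remark}
By (iii), the constant of a simplicial mesh is obtained from $\binom{p+d}{d-1}$ discrete Neumann problems, one for each monomial of degree $p+1$. On quasi-uniform meshes, scaling on each element gives $Q_h\asymp h^{2p}$. In that case \eqref{eq:law} is an asymptotic equivalence.
\end{remark}

\section{Analysis of a rough symbol}\label{sec:symbol}

Section \ref{sec:estim} compares the Galerkin problem with an operator whose symbol is $|\xi|^2+h^{2p}A(x)[\xi^\otimes]$. On an unstructured mesh, $A$ may oscillate at the scale of the wavelength, so its coefficients cannot be frozen. We use instead that, for $d\geq2$, a high Fourier mode of $A$ couples only a small part of the energy shell to itself. The same geometric fact underlies the Bethe--Sommerfeld phenomenon, and a similar distinction between $d=1$ and $d\geq2$ appears in \cite{FLLS}.

In this section $d\geq2$. Fix $\Lambda\geq2$, $\sigma\in[0,1/4]$ and $C_1>0$; constants may depend on them. Let $Y=(0,\pi)^d$, and let $\varphi_m$, $m\in\mathbb N_0^d$, be the $L^2(Y)$-normalized products $\prod_i\cos(m_iy_i)$. For a large parameter $\rho$, put
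\[
X_\rho=\operatorname{span}\{\varphi_m:|m|\leq\Lambda\rho\},\qquad \mu_m=\rho(s_m+\sigma s_m^2),\qquad s_m=\frac{|m|^2}{\rho^2}-1 .
\]
Let $B(y)$ be a measurable field of Hermitian forms on symmetric tensors of order $p+1$, with $|B(y)[T]|\leq C_1|T|^2$. Define operators $H_0$ and $W$ on $X_\rho$, and a number $\bar b$, by
\[
H_0\varphi_m=\mu_m\varphi_m,\qquad (Wu,u)=\rho^{-2p-2}\int_YB[D^{p+1}u],\qquad \bar b=\pi^{-d}\int_Y\int_\Sph B(y)[\theta^\otimes]\,d\theta\,dy .
\]
Let $\nu_0(t)$ and $\nu(t)$ be the numbers of eigenvalues of $H_0$ and $H_0+W$ not exceeding $t$. We write $\alpha=\frac d2\pi^d\Theta_d$, $\Sigma_R=\{m\in\Z^d:|\mu_m|\leq R\}$ and $\Sph_+=\Sph\cap[0,\infty)^d$.

\begin{lemma}\label{lem:lattice}
The following hold as $\rho\to\infty$.
\begin{enumerate}
\item[(a)] Uniformly in $t\in\R$, at most $C\rho^{d-1}$ points $m\in\Z^d$ satisfy $|m|\leq\Lambda\rho$ and $|\mu_m-t|\leq1$.
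\item[(b)] For fixed $R\geq1$, any slab of width $b\geq1$ contains at most $C_R\rho^{d-1}\sqrt{b/\rho}$ points of $\Sigma_R$.
\item[(c)] For $f\in C_c(\Sph\times\R)$,
\[
\rho^{1-d}\sum_{m\in\mathbb N_0^d\setminus\{0\}}f\Bigl(\frac m{|m|},\mu_m\Bigr)\longrightarrow2^d\alpha\int_{\Sph_+}\int_\R f(\theta,t)\,dt\,d\theta .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The derivative of $s+\sigma s^2$ is at least $1/2$ on $[-1,\infty)$. In (a), the function $|x|^2$ therefore stays in an interval of length $C\rho$ on the unit cubes centered at the points counted. These cubes lie in $\{|x|\leq C\rho\}$, so their total volume is at most $C\rho^{d-1}$.

In (b), the unit cubes lie in the shell $||x|-\rho|\leq C_R$ and in a slab of width $Cb$. Such a slab meets a proportion at most $C\sqrt{b/\rho}$ of each sphere in the shell.

For (c), first let $f$ be smooth, and apply Poisson summation on $\Z^d$ to $f_\rho(x)=f(x/|x|,2(|x|-\rho))$. The derivatives of $f_\rho$ are bounded and its support has volume $O(\rho^{d-1})$. Hence $\rho^{1-d}|\hat f_\rho(2\pi j)|\leq C|j|^{-d-1}$ for $j\neq0$. Each of these terms tends to zero, by polar coordinates and the decay of the Fourier transform of a smooth density on $\Sph$. The term $j=0$ tends to $2^d\alpha\int_\Sph\int_\R f$. This proves vague convergence of the corresponding positive measures. Now $\mu_m=2(|m|-\rho)+O(1/\rho)$ whenever $\mu_m$ or $|m|-\rho$ is bounded, and the boundary of $\Sph_+$ is a null set. This gives (c).
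\end{proof}

\begin{theorem}[Averaging of a rough symbol]\label{thm:rough}
Let $d\geq2$. As $\rho\to\infty$,
\[
\nu(t)=\nu_0(0)+\alpha\rho^{d-1}(t-\bar b)+o(\rho^{d-1}),
\]
uniformly for $t$ in bounded sets and for all fields $B$ bounded by $C_1$.
\end{theorem}

\begin{proof}
It suffices to prove the claim along a subsequence of any given sequence $(\rho,B)$ with $\rho\to\infty$. We have $\|W\|\leq w:=C_1\Lambda^{2p+2}$. By the min--max principle and Lemma \ref{lem:lattice}(a), the functions $\xi_\rho=\rho^{1-d}(\nu_0-\nu)$ are bounded in $L^\infty(\R)$. We may thus assume that $\xi_\rho\to\xi$ and $B\to B_\infty$ in the weak-$*$ sense. Then $\bar b$ tends to the mean $\bar b_\infty$ of $B_\infty$.

\emph{Step 1: a trace formula.} Fix $z$ with $\im z>2w$, and let $G=(H_0-z)^{-1}$. Constants may now depend on $z$. Integrating the derivative of $\tr\log(H_0+sW-z)$ over $s\in[0,1]$ gives the finite-dimensional form of Krein's formula,
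\begin{equation}\label{eq:krein}
\int_\R\frac{\xi_\rho(t)}{t-z}\,dt=\rho^{1-d}\sum_{n\geq1}\frac{(-1)^{n-1}}{n}\tr(WG)^n .
\end{equation}
Let $P$ be the spectral projector of $H_0$ for $[-R,R]$. Denote the Hilbert--Schmidt and trace norms by $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_{\rm tr}$. Lemma \ref{lem:lattice}(a) gives
\begin{equation}\label{eq:GHS}
\|G\|_{\rm HS}^2\leq C\rho^{d-1},\qquad\|G(1-P)\|_{\rm HS}^2\leq C\rho^{d-1}/R .
\end{equation}
In particular, $|\tr(WG)^n|\leq C2^{-n}\rho^{d-1}$ for $n\geq2$. We may therefore pass to the limit term by term in the imaginary part of \eqref{eq:krein}.

\emph{Step 2: the entries of $W$.} Write $\varphi_m=\gamma_m\sum_{\varsigma\in\{\pm1\}^d}e^{i(\varsigma m)\cdot y}$, where $\varsigma m$ is the componentwise product. Here $0<\gamma_m\leq(2\pi)^{-d/2}$, with equality if all $m_i\geq1$. Using the sesquilinear form associated with $B$, we have
\begin{equation}\label{eq:entries}
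W_{m',m}=\gamma_m\gamma_{m'}\sum_{\varsigma,\varsigma'}\int_YB(y)\bigl[(\varsigma m/\rho)^\otimes,(\varsigma'm'/\rho)^\otimes\bigr]e^{i(\varsigma m-\varsigma'm')\cdot y}\,dy .
\end{equation}
Entries with an index outside the basis of $X_\rho$ are set to zero. Each term of \eqref{eq:entries} is bounded by $C\beta(\varsigma m-\varsigma'm')$, where $\beta(q)=\|\int_YB(y)e^{iq\cdot y}dy\|$. Bessel's inequality gives $\sum_{q\in\Z^d}\beta(q)^2\leq C$.

For $j\in\Z^d$, put
\[
w_j(\theta)=(2\pi)^{-d}\sum_\varsigma\int_YB_\infty(y)[(\varsigma\theta)^\otimes]e^{-i(\varsigma j)\cdot y}\,dy .
\]
We claim that, for fixed $j$ and $R$,
\begin{equation}\label{eq:diag}
\rho^{1-d}\sum_{m\in\Sigma_R\cap\mathbb N_0^d}\bigl|W_{m+j,m}-w_j(m/|m|)\bigr|\longrightarrow0 .
\end{equation}
All summands are bounded. By Lemma \ref{lem:lattice}(b), we may thus discard the points on any bounded number of hyperplanes. In particular, we may assume that $m$ and $m+j$ have positive coordinates. The terms of \eqref{eq:entries} with $\varsigma=\varsigma'$ then add up to $w_j(m/|m|)+o(1)$, uniformly in $m$. If instead $\varsigma_i\neq\varsigma'_i$ for some $i$, then $q=\varsigma m-\varsigma'(m+j)$ has $|q_i|=2m_i+j_i$, so $q$ determines $m_i$. Given $\delta>0$, at most $C\delta^{-2}$ vectors $q$ have $\beta(q)>\delta$. Hence these terms are at most $C\delta$ outside $C\delta^{-2}$ hyperplanes. This proves \eqref{eq:diag}.

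Take $j=0$ and use Lemma \ref{lem:lattice}(c), with part (a) to bound the tails. We find
\begin{equation}\label{eq:first}
\rho^{1-d}\im\tr(WG)\longrightarrow2^d\alpha\int_{\Sph_+}w_0\,d\theta\int_\R\im\frac1{t-z}\,dt=\pi\alpha\bar b_\infty .
\end{equation}

\emph{Step 3: reduction to a banded matrix.} For an integer $M\geq1$, let $W^M$ have the entries $W_{m',m}\prod_i(1-|m_i-m_i'|/M)_+$. It is the average, against the Fej\'er kernel in $y$, of the conjugates of $W$ by the unitary matrices $\operatorname{diag}(e^{im\cdot y})$. Hence $\|W^M\|\leq w$.

Suppose that $q\neq0$ and that $m$ and $m-q$ both lie in $\Sigma_R$. Then $|q|\leq4\rho$ and $|2m\cdot q-|q|^2|\leq4R\rho$. By Lemma \ref{lem:lattice}(b), there are at most $C_R\rho^{d-1}|q|^{-1/2}$ such points $m\in\Z^d$. Moreover, $|m-m'|\leq|\varsigma m-\varsigma'm'|$ for $m,m'\in\mathbb N_0^d$. Thus \eqref{eq:entries} yields
\[
\|P(W-W^M)P\|_{\rm HS}^2\leq C_R\rho^{d-1}\sum_{q\neq0}\beta(q)^2\,\frac{\min(1,|q|/M)^2}{|q|^{1/2}}\leq C_R\rho^{d-1}M^{-1/2}.
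\]
Together with \eqref{eq:GHS}, this gives
\[
\|G(W-W^M)G\|_{\rm tr}\leq\rho^{d-1}\bigl(C_RM^{-1/4}+CR^{-1/2}\bigr).
\]
For $n\geq2$, telescoping and cyclicity of the trace now show that
\begin{equation}\label{eq:band}
\rho^{1-d}\bigl|\tr(WG)^n-\tr(W^MG)^n\bigr|\leq C_n\bigl(C_RM^{-1/4}+R^{-1/2}\bigr).
\end{equation}

\emph{Step 4: the higher traces vanish.} Fix $n\geq2$ and $M$. Then $\rho^{1-d}\tr(W^MG)^n$ is a fixed finite linear combination of the sums
\[
\rho^{1-d}\sum_m\prod_{l=0}^{n-1}\frac{W_{m+j_{l+1},\,m+j_l}}{\mu_{m+j_l}-z},\qquad j_l\in\Z^d,\quad j_0=j_n=0 .
\]
For fixed $j$, the difference $\mu_{m+j}-\mu_m$ is bounded on $\{|m|\leq\Lambda\rho\}$, and it equals $2j\cdot m/|m|+o(1)$ on each $\Sigma_{R'}$. As $n\geq2$, the points outside $\Sigma_{R'}$ contribute $O(1/R')$. By \eqref{eq:diag} and Lemma \ref{lem:lattice}(c), each sum converges to
\[
2^d\alpha\int_{\Sph_+}\prod_{l=0}^{n-1}w_{j_{l+1}-j_l}(\theta)\left(\int_\R\prod_{l=0}^{n-1}\frac{1}{t+2j_l\cdot\theta-z}\,dt\right)d\theta .
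\]
The inner integral is zero, because the integrand is $O(t^{-2})$ and all its poles lie in the upper half-plane. In \eqref{eq:band} we let $\rho\to\infty$, then $M\to\infty$, then $R\to\infty$. This gives $\rho^{1-d}\tr(WG)^n\to0$.

\emph{Step 5: conclusion.} By \eqref{eq:krein}, \eqref{eq:first} and Step 4, the Poisson integral of $\xi$ equals $\alpha\bar b_\infty$ for $\im z>2w$. Being harmonic, it is constant on the whole upper half-plane, so $\xi=\alpha\bar b_\infty$ almost everywhere. Lemma \ref{lem:lattice} also gives $\rho^{1-d}(\nu_0(t)-\nu_0(0))\to\alpha t$, with locally uniform bounds. Hence $\rho^{1-d}(\nu(t)-\nu_0(0))$ tends to $\alpha(t-\bar b_\infty)$ in the sense of distributions. These functions are nondecreasing and the limit is continuous, so the convergence is locally uniform.
\end{proof}

\section{Eigenvalue estimations}\label{sec:estim}

We first count the discrete eigenvalues and then locate them individually.

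\begin{theorem}[Two-term discrete Weyl's law]\label{thm:weyl}
Let $d\geq2$. Along any sequence of admissible spaces and frequencies $\omega$ satisfying \eqref{eq:regime},
\[
\cN_h(\omega)=\Theta_d|\Omega|\omega^d\Bigl(1-\frac d2Q_h\omega^{2p}+o\bigl((h\omega)^{2p}\bigr)\Bigr).
\]
\end{theorem}

\begin{proof}
Put $\eps=(h\omega)^{2p}$ and $\fq_G(u)=\|\nabla u\|_G^2-\omega^2\|u\|_G^2$. By \eqref{eq:regime}, we have $\eps\to0$, $\eps\omega\to\infty$ and $\omega^{d-1}\ell(\omega)=o(\eps\omega^d)$. Take cells of side $r\asymp\sqrt{h/\omega}$, so that $h/r\to0$ and $r\omega\to0$.

Fix $\delta\in(0,1/4)$. Below, $C$ and the constants in $O(\cdot)$ are independent of $\delta$, and all statements hold sufficiently far along the sequence, depending on $\delta$. By Proposition \ref{prop:Q}(ii), it is enough to prove that
\begin{equation}\label{eq:goal}
\cN_h(\omega)=\Theta_d\omega^d\Bigl(|\Omega|-\frac d2\eps\int_\Omega a+O(\delta\eps)\Bigr).
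\end{equation}

\emph{Step 1: counting on a block.} Choose $U$ as in Lemma \ref{lem:collar} with $|\Omega'|\leq\delta$. Choose a power of two $L$ such that $\rho=L\omega/\pi$ satisfies $1/\delta\leq\eps\rho<2/\delta$. Then $L\to0$ and $\rho\to\infty$. So $U$ is tiled by dyadic cubes $K$ of side $L$, which we call blocks, and each block is tiled by cells.

Let $X_K$ be the span of the Neumann eigenfunctions of $K$ with frequency at most $\Lambda\omega$. For fixed $\Lambda\geq2$, $\sigma\in[0,1/4]$, $\vartheta\in[1-\delta,1]$ and $|\tau|\leq\delta$, consider on $X_K$ the form
\begin{equation}\label{eq:model}
\fq_K(u)+\sigma\omega^{-2}\|\Delta u+\omega^2u\|_K^2+\vartheta h^{2p}\int_KA[D^{p+1}u]+\tau\eps\omega^2\|u\|_K^2 .
\end{equation}
Rescale $K$ to $Y$ and multiply by $\rho/\omega^2$. The associated operator becomes $H_0+W+\tau\eps\rho$, with $B=\vartheta\eps\rho A$. Counting lattice points gives $\nu_0(0)=\Theta_d|K|\omega^d+O(\rho^{d-1})$, and $\rho^{d-1}\leq\delta\eps\rho^d$. By Theorem \ref{thm:rough}, the number of negative eigenvalues of \eqref{eq:model} and the number of its nonpositive eigenvalues are both
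\begin{equation}\label{eq:block}
\Theta_d\omega^d\Bigl(|K|-\frac d2\eps\int_Ka+O(\delta\eps|K|)\Bigr),
\end{equation}
uniformly in $K$.

\emph{Step 2: the upper bound.} Take $\Lambda=\delta^{-1/2}$. For $v\in V_h$, let $u_K$ be the $L^2(K)$ projection of $v$ onto $X_K$. The Neumann eigenfunctions diagonalize $\fq_K$, and $\omega^2\|v-u_K\|_K^2\leq\delta\|\nabla(v-u_K)\|_K^2$. Hence
\begin{equation}\label{eq:split}
\fq_K(v)\geq\fq_K(u_K)+(1-\delta)\|\nabla(v-u_K)\|_K^2\geq\fq_K(u_K)+(1-\delta)\sum_{c\subset K}E_c(u_K).
\end{equation}
The cosine polynomial $u_K$ is defined on $\R^d$ and is even across the faces of $K$. Its $H^s$ norm on the triple of $K$ is therefore at most $C(\Lambda\omega)^s\|u_K\|_K$. By Lemma \ref{lem:freeze}, the last sum differs from $h^{2p}\int_KA[D^{p+1}u_K]$ by at most
\[
C\Lambda^{2p+3}(\omega^{-1}+r\omega)\,\eps\omega^2\|u_K\|_K^2\leq\delta\eps\omega^2\|u_K\|_K^2 .
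\]
Let $\fq_K^-$ be the form \eqref{eq:model} with $\sigma=0$, $\vartheta=1-\delta$ and $\tau=-\delta$. We have shown that
\[
\fq_\Omega(v)\geq\fq_{\Omega'}(v)+\sum_K\fq_K^-(u_K).
\]
There is a subspace of $V_h$ of dimension $\cN_h(\omega)$ on which $\fq_\Omega\leq0$. On this subspace the map $v\mapsto(v|_{\Omega'},(u_K)_K)$ is injective, by the first inequality in \eqref{eq:split}. Thus $\cN_h(\omega)$ is at most $\cN^+(\omega)$ plus the sum of the numbers \eqref{eq:block}. Lemma \ref{lem:collar} and the bound $\int_{\Omega'}a\leq C\delta$ give the upper bound in \eqref{eq:goal}.

\emph{Step 3: a mollifier.} Let $\varrho\geq0$ be smooth, radial, supported in the unit ball and of integral one, and write $\hat\varrho(\xi)=f(|\xi|)$. Then $f(0)=1$, $f''(0)<0$, $|f|<1$ away from zero, and $f$ decays rapidly. After a dilation that shrinks the support of $\varrho$, we have $f>0$ and $f'<0$ on $(0,2]$, and $|f|\leq f(2)$ on $[2,\infty)$. The quotient $(f(1)^2-f(t)^2)/(t^2-1)$ is then at least a positive multiple of $(1+t^2)^{-1}$. So it is at least $\sigma f(t)^2$ for some fixed $\sigma\in(0,1/4]$. Equivalently,
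\begin{equation}\label{eq:moll}
f(t)^2(s+\sigma s^2)\leq f(1)^2s\qquad\text{for }t\geq0,\quad s=t^2-1 .
\end{equation}
We keep this value of $\sigma$.

\emph{Step 4: the lower bound.} Let $u\in H^{p+2}(\R^d)$ be supported in $\Omega$, at distance at least $1/\omega$ from $\partial\Omega$. Then $u=0$ on $\Gamma$. The function $Ju$ of Lemma \ref{lem:glue} vanishes near $\partial\Omega$, so $Ju\in V_h$. With $e=u-Ju$, integration by parts gives
\begin{align*}
\fq_\Omega(Ju)&=\fq_\Omega(u)+\fq_\Omega(e)+2\operatorname{Re}(\Delta u+\omega^2u,e)_\Omega\\
&\leq\fq_\Omega(u)+\sigma\omega^{-2}\|\Delta u+\omega^2u\|_\Omega^2+\|\nabla e\|_\Omega^2+\sigma^{-1}\omega^2\|e\|_\Omega^2 .
\end{align*}
By Lemmas \ref{lem:glue} and \ref{lem:freeze}, $\fq_\Omega(Ju)\leq\tilde\fq(u)$, where
\[
\tilde\fq(u)=\fq_\Omega(u)+\sigma\omega^{-2}\|\Delta u+\omega^2u\|_\Omega^2+h^{2p}\int_\Omega A[D^{p+1}u]+\zeta\eps\omega^2\sum_{j=0}^{p+2}\omega^{-2j}\|D^ju\|_\Omega^2
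\]
and $\zeta=C(\sqrt{h/r}+\omega^{-1}+r\omega+h^2\omega^2)\to0$. If $\tilde\fq$ is negative definite on a space of such functions, then $J$ is injective on that space, and its dimension is at most $\cN_h(\omega)$. The form $\tilde\fq$ is local, so we can construct the space separately on each block and on $\Omega'$.

On a block, take $\Lambda=2$ and the negative spectral subspace of \eqref{eq:model} with $\vartheta=1$ and $\tau=\delta$. Require in addition that the normal derivatives of orders $0,\dots,p+1$ vanish on all faces. Their traces are cosine polynomials in $d-1$ variables. This therefore imposes at most
\[
2d(p+2)(2\rho+1)^{d-1}=O(\delta\eps|K|\omega^d)
\]
linear conditions. The zero extensions of the remaining functions lie in $H^{p+2}(\R^d)$, and $\tilde\fq$ is negative definite on them because $\zeta\to0$. The dimension of this space is still of the form \eqref{eq:block}.

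The set $\Omega'$ is Lipschitz. By \eqref{eq:shrink} with $t=2/(r_0\omega)$, it contains a set $\Omega''$ such that $\Omega''+B(0,2/\omega)\subset\Omega'$. The Dirichlet eigenfrequencies of $\Omega''$ are $1+o(\eps)$ times those of $\Omega'$, since $1/\omega=o(\eps)$. For $w\in H^1_0(\Omega'')$, let $u$ be the convolution of $w$ with $\omega^d\varrho(\omega\,\cdot)$. It is supported in $\Omega'$, at distance at least $1/\omega$ from $\partial\Omega'$. Plancherel's formula, \eqref{eq:moll} and the rapid decay of $f$ give
\[
\tilde\fq(u)\leq f(1)^2\bigl(\|\nabla w\|_{\Omega''}^2-(1-C\eps)\omega^2\|w\|_{\Omega''}^2\bigr).
\]
Let $w$ range over the span of the Dirichlet eigenfunctions of $\Omega''$ with eigenvalue below $(1-C\eps)\omega^2$. Then $\tilde\fq$ is negative definite on the resulting space. By Lemma \ref{lem:collar}, and after increasing $C$, its dimension is at least
\[
\cN^-\bigl((1-C\eps)\omega\bigr)=\Theta_d\omega^d\bigl(|\Omega'|+O(\delta\eps)\bigr).
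\]
Adding all these dimensions gives the lower bound in \eqref{eq:goal}.
\end{proof}

We can now prove the main result.

\begin{theorem}[Error law]\label{thm:main}
Let $\Omega\subset\R^d$, $d\geq2$, be a bounded Lipschitz domain, and let $\ell$ be as in \eqref{eq:W}. For every $\delta>0$ there is $\eta=\eta(\Omega,p,C_0,\delta)>0$ with the following property. If $S_h$ is admissible and $\omega=\sqrt{\lambda_k}$ satisfies
\begin{equation}\label{eq:range}
h\omega\leq\eta,\qquad h^{2p}\omega^{2p+1}\geq\ell(\omega)/\eta,
\end{equation}
then $k\leq N$ and
\[
\left|\frac{\lambda_{k,h}-\lambda_k}{\lambda_k}-Q_h\lambda_k^p\right|\leq\delta\,h^{2p}\lambda_k^p .
\]
\end{theorem}

\begin{proof}
Otherwise there is a sequence of counterexamples satisfying \eqref{eq:regime}. Put $\eps=(h\omega)^{2p}$. Since $\cN(\omega-1)<k\leq\cN(\omega)$, the estimate \eqref{eq:W} gives $k=\Theta_d|\Omega|\omega^d(1+o(\eps))$. Define
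\[
\omega_\pm^2=\omega^2\bigl(1+Q_h\omega^{2p}\pm\delta\eps\bigr).
\]
As $Q_h\omega^{2p}=O(\eps)$, the frequencies $\omega_\pm$ also satisfy \eqref{eq:regime}. Theorem \ref{thm:weyl} yields
\[
\cN_h(\omega_\pm)=\Theta_d|\Omega|\omega^d\Bigl(1\pm\frac d2\delta\eps+o(\eps)\Bigr).
\]
Eventually $\cN_h(\omega_-)<k\leq\cN_h(\omega_+)$. Thus $k\leq N$ and $\omega_-^2<\lambda_{k,h}\leq\omega_+^2$, a contradiction.
\end{proof}

\begin{remark}
If $N\asymp h^{-d}$ and $\delta$ is fixed, then \eqref{eq:range} covers a positive proportion of the discrete spectrum as $h\to0$. In the range \eqref{eq:regime}, the corrected value $\lambda_{k,h}-Q_h\lambda_{k,h}^{p+1}$ has relative error $o(h^{2p}\lambda_k^p)$. This is a counterpart, on unstructured meshes, of the asymptotic correction known for uniform meshes in one dimension \cite{AP}.
\end{remark}

\section{Impact of the parametrization and the mesh on the eigenvalues}\label{sec:impact}

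\subsection{Isogeometric Parametrizations}

Let $F\in C^{p+1}([0,1]^d;\R^d)$ be injective with $\det DF\neq0$ on the closed cube, and let $\Omega=F((0,1)^d)$. Let $S_h$ consist of the functions $v\circ F^{-1}$, where $v$ is a tensor-product spline of degree $p$ and class $C^{p-1}$ on the uniform grid of step $h=1/n$. We denote the discrete eigenvalues by $\lambda^F_{k,h}$.

\begin{theorem}[IGA error law]\label{thm:iga}
For these spaces and every $d\geq1$, we have $Q_h=h^{2p}(\cQ_p(F)+o(1))$, with $\cQ_p(F)$ given by \eqref{eq:QF}. Moreover, in the range \eqref{eq:regime},
\[
\frac{\lambda^F_{k,h}-\lambda_k}{\lambda_k}=\bigl(\cQ_p(F)+o(1)\bigr)h^{2p}\lambda_k^p .
\]
\end{theorem}

\begin{proof}
Let $b_j$ be the $1$-periodic function equal to $\mathrm B_j(t)/j!$ on $[0,1)$, where $\mathrm B_j(t)$ is the Bernoulli polynomial. Then $b_{p+1}\in C^{p-1}$, $b_{p+1}'=b_p$, $\int_0^1b_p=0$, and $\int_0^1b_p^2=\beta_p:=|\mathrm B_{2p}|/(2p)!$. We claim that, as $r\to0$ and $h/r\to0$,
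\begin{equation}\label{eq:Aiga}
A(x_c)[T]=\beta_p\sum_{i=1}^dg^{ii}|\tau_i|^2+o(1),\qquad\tau_i=T\cdot(\partial_iF)^\otimes,
\end{equation}
uniformly in the cell $c$ and in $|T|=1$. Here $g$ and $DF$ are evaluated at $\hat x_c=F^{-1}(x_c)$.

Put $\hat c=F^{-1}(c)$ and $\hat P(\hat x)=T\cdot(DF(\hat x_c)(\hat x-\hat x_c))^\otimes/(p+1)!$. By the chain rule, all derivatives of $P_{T,c}-\hat P\circ F^{-1}$ of order at most $p+1$ are $O(r)$ on $c^*$. By \eqref{eq:Ec}, we may replace $P_{T,c}$ by $\hat P\circ F^{-1}$ in \eqref{eq:A}.

Every monomial of degree at most $p+1$, other than the powers $\hat x_i^{p+1}$, is a spline. So is $\hat x_i^{p+1}/(p+1)!-h^{p+1}b_{p+1}(\hat x_i/h)$. Hence $\hat P$ may in turn be replaced by
\[
e=h^{p+1}\sum_i\tau_ib_{p+1}(\hat x_i/h).
\]
After changing variables and freezing the metric, which costs a factor $1+O(r)$, it remains to evaluate
\begin{equation}\label{eq:cellpb}
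\frac1{h^{2p}|\hat c|}\min_v\int_{\hat c}\sum_{i,j}g^{ij}\,\partial_i(e-v)\,\overline{\partial_j(e-v)},
\end{equation}
where $v$ ranges over the splines. The $Ch$-neighborhood of $\partial\hat c$ has measure $O(h/r)|\hat c|$. By periodicity, the choice $v=0$ gives the right side of \eqref{eq:Aiga}.

For general $v$, expand $\partial_jv$ in its tensor-product B-spline basis, and let $v_j$ be the sum of the terms supported in $\hat c$. Local stability of that basis gives $\|v_j\|_{\hat c}\leq C\|\partial_jv\|_{\hat c}$. Each of these B-splines is orthogonal to $b_p(\hat x_i/h)$, because its grid translates sum to one and $b_p$ has mean zero. Inside $\hat c$, the function $\partial_jv-v_j$ is supported within distance $Ch$ of $\partial\hat c$. Therefore
\[
\Bigl|\int_{\hat c}\partial_ie\,\overline{\partial_jv}\Bigr|\leq Ch^p\sqrt{h/r}\,|\hat c|^{1/2}\|\nabla v\|_{\hat c}.
\]
So minimizing over $v$ lowers \eqref{eq:cellpb} by at most $O(h/r)$. This proves \eqref{eq:Aiga}. The formula for $Q_h$ now follows from Proposition \ref{prop:Q}(ii) and the identity
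\[
\int_\Sph(\theta\cdot\xi)^{2p+2}\,d\theta=\frac{1\cdot3\cdots(2p+1)}{d(d+2)\cdots(d+2p)}\,|\xi|^{2p+2}.
\]

For $d\geq2$, the second assertion follows from Theorem \ref{thm:main}. Let $d=1$. Then $\Omega'$ is a finite union of intervals, and Section \ref{sec:estim} uses the assumption $d\geq2$ only to obtain \eqref{eq:block}. By \eqref{eq:Aiga} and $L\to0$, the field $B$ is constant on each block up to a uniform $o(1)$. Thus $H_0+W$ is within $o(1)$ in norm of the diagonal matrix with entries $\mu_m+\bar b(m/\rho)^{2p+2}$. For bounded $t$ it follows that $\nu(t)=\rho+(t-\bar b)/2+O(1)$, with an absolute constant once $\rho$ is large. This gives \eqref{eq:block}, and the rest of the proof is unchanged.
\end{proof}

\begin{corollary}[Ordering of parametrizations]\label{cor:order}
Let $F_1$ and $F_2$ be two such parametrizations of the same domain $\Omega\subset\R^d$, $d\geq1$, with $\cQ_p(F_1)<\cQ_p(F_2)$. Then there is $\eta>0$ such that
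\[
\lambda_k<\lambda_{k,h}^{F_1}<\lambda_{k,h}^{F_2}
\]
for all $h=1/n$ and $k$ satisfying \eqref{eq:range}. Moreover, every such parametrization $F$ satisfies
\[
\cQ_p(F)\geq|\Omega|^{2p/d}\cQ_p(\mathrm{id}),
\]
with equality if and only if $F$ is a similarity.
\end{corollary}

\begin{proof}
The ordering follows from Theorem \ref{thm:iga}, since $\cQ_p>0$. Next, $g^{ii}g_{ii}\geq1$. The arithmetic--geometric mean inequality and Hadamard's inequality then give
\[
\sum_ig^{ii}g_{ii}^{p+1}\geq\sum_ig_{ii}^p\geq d(\det g)^{p/d}.
\]
By Jensen's inequality, $\int(\sqrt{\det g})^{1+2p/d}\geq|\Omega|^{1+2p/d}$. Equality holds throughout exactly when $g$ is a constant multiple of the identity, that is, when $F$ is a similarity.
\end{proof}

\begin{remark}
In the setting of \cite{LER}, with a reparametrization $\phi$ of $[0,1]$ of class $C^{p+1}$, we have $\cQ_p(\phi)=\beta_p\int_0^1(\phi')^{2p+1}$. When these integrals differ for two reparametrizations, they decide the order of the eigenfrequencies for $n^{2p/(2p+1)}\ll k\ll n$. No convexity is needed. The ordering in \cite[Theorem 4.1]{LER} concerns indices $k$ comparable to $n$.
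\end{remark}

\subsection{Optimal Triangulations}

Dispersion analysis of regular element patterns favors equilateral triangles \cite{MB}. The error law allows a comparison with all quasi-uniform meshes, one eigenvalue at a time. Quasi-uniform families are understood to be shape-regular.

\begin{theorem}[Sharp bound for linear elements]\label{thm:hex}
Let $\Omega\subset\R^2$ be a Lipschitz polygon. Consider continuous piecewise linear elements on a quasi-uniform family of triangulations with $N$ interior vertices. If $k/N\to0$ and $k/N^{2/3}\to\infty$, then
\[
\frac{\lambda_{k,h}-\lambda_k}{\lambda_k}\geq\Bigl(\frac\pi{\sqrt{12}}+o(1)\Bigr)\frac kN .
\]
Equality holds if all triangles are equilateral.
\end{theorem}

\begin{proof}
Write $z=x_1+ix_2$ and $\theta=(\cos\varphi,\sin\varphi)$. Then
\[
\tfrac12(\theta\cdot x)^2=\tfrac14|z|^2+\tfrac18\bigl(e^{-2i\varphi}z^2+e^{2i\varphi}\bar z^2\bigr).
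\]
The cross terms vanish on averaging over $\varphi$, so Proposition \ref{prop:Q}(iii) gives
\begin{equation}\label{eq:Qtri}
|\Omega|Q_h=\tfrac1{16}E_h(|z|^2)+\tfrac1{32}E_h(z^2)+o(h^2).
\end{equation}
Let $z_\triangle$ be the centroid of a triangle $\triangle$, and put $\mathcal M=\sum_\triangle\int_\triangle|z-z_\triangle|^2$. Discrete gradients are constant on each triangle, so $E_h(|z|^2)\geq4\mathcal M$.

For $z^2$ we also use the continuity of the elements. Take $r\asymp\sqrt h$ and $e=z^2-J(z^2)$. By Lemma \ref{lem:glue}, $\|\nabla e\|_\Omega^2\leq E_h(z^2)+o(h^2)$. Let $\chi=\min\{1,\dist(\cdot,\partial\Omega)/h\}$. Near $\partial\Omega$ we have $e=z^2-I_h(z^2)$, so \eqref{eq:adm} gives $\|\nabla(e-\chi e)\|_\Omega^2=O(h^3)$. Every $w\in H^1_0(\Omega)$ satisfies $\|\nabla w\|_\Omega^2=4\|\partial_zw\|_\Omega^2$, and we apply this to $w=\chi e$. Since $\partial_ze-2z$ is constant on each triangle,
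\[
E_h(z^2)\geq4\|\partial_ze\|_\Omega^2-o(h^2)\geq16\mathcal M-o(h^2).
\]
By \eqref{eq:Qtri}, $|\Omega|Q_h\geq\frac34\mathcal M-o(h^2)$.

For a triangle with sides $l_1,l_2,l_3$, Weitzenb\"ock's inequality gives
\[
\int_\triangle|z-z_\triangle|^2=\frac{|\triangle|}{36}(l_1^2+l_2^2+l_3^2)\geq\frac{\sqrt3}9|\triangle|^2 .
\]
We have $N\asymp h^{-2}$, and there are $O(1/h)$ boundary vertices. By Euler's formula, the number of triangles is $2N(1+o(1))$. The Cauchy--Schwarz inequality now yields
\[
Q_h\geq\Bigl(\frac{\sqrt3}{24}+o(1)\Bigr)\frac{|\Omega|}N .
\]
Finally, $\lambda_k\sim4\pi k/|\Omega|$, and the assumptions on $k$ are exactly \eqref{eq:regime} with $\ell=1$. Theorem \ref{thm:main} gives the lower bound.

Suppose now that all triangles are equilateral, necessarily with a common side $l$. Then $\mathcal M=|\Omega|l^2/12$, and the inequalities of Weitzenb\"ock and Cauchy--Schwarz are equalities. On each triangle, the nodal interpolant of $|z-z_\triangle|^2$ is constant. That of $(z-z_\triangle)^2$ is $\gamma\,\overline{(z-z_\triangle)}$ with $|\gamma|^2=l^2/3$. Nodal interpolation therefore gives
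\[
E_h(|z|^2)\leq4\mathcal M,\qquad E_h(z^2)\leq8\mathcal M+\tfrac23l^2|\Omega|=16\mathcal M .
\]
These match the lower bounds, which proves the last assertion.
\end{proof}

\subsection{Limits of the Error Law}

\begin{proposition}\label{prop:counter}
Let $p=1$.
\begin{enumerate}
\item[(i)] On $(0,1)$ there are quasi-uniform meshes and indices satisfying \eqref{eq:regime} for which \eqref{eq:law} fails.
\item[(ii)] For bilinear elements on uniform meshes of the unit square, \eqref{eq:law} fails along the eigenvalues $\lambda_k=2\pi^24^i$, $i\in\mathbb N$, whenever $k=o(N^{1/2})$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $j\to\infty$, $k=j^3$ and $h=1/(2kj)$. Then $\omega=k\pi$ satisfies \eqref{eq:regime}. Divide $(0,1)$ into $k$ equal periods. Use the step $h$ on the middle half of each period and the step $h/2$ on its two outer quarters. In one dimension the nodal interpolant minimizes the energy error. So Proposition \ref{prop:Q}(iii) gives $Q_h=(\frac58+o(1))h^2/12$.

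Extend the first discrete Dirichlet eigenfunction of one period by odd reflections. By symmetry, the result is a discrete eigenfunction on $(0,1)$. For $\lambda\geq0$, the stiffness matrix minus $\lambda$ times the mass matrix is tridiagonal with negative off-diagonal entries, so the discrete Sturm oscillation theorem applies. The extension has $k-1$ sign changes, and its eigenvalue is therefore $\lambda_{k,h}$.

Rescale the period to unit length and use the classical asymptotics for a fixed simple eigenvalue \cite{BO}. With $h(y)\in\{h,h/2\}$ the local step before rescaling, we get
\[
\frac{\lambda_{k,h}-\lambda_k}{\lambda_k}\sim\frac{\lambda_k}{12}\int_0^1h(y)^2\,2\sin^2(\pi y)\,dy=\Bigl(\frac58+\frac3{4\pi}\Bigr)\frac{h^2\lambda_k}{12}.
\]
This differs from \eqref{eq:law}.

(ii) Here $Q_h\sim h^2/16$ by Theorem \ref{thm:iga}. By separation of variables, the discrete eigenvalue attached to $m=(m_1,m_2)$ is at least $\pi^2|m|^2$. When $h|m|\to0$, it equals
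\[
\pi^2|m|^2+\Bigl(\frac1{12}+o(1)\Bigr)\pi^4h^2(m_1^4+m_2^4).
\]
The eigenvalue $\lambda_k=2\pi^24^i$ is simple, with $m=(2^i,2^i)$, and lies at distance at least $\pi^2$ from the others. The condition $k=o(N^{1/2})$ means $h\lambda_k\to0$. So $\lambda_k$ and all lower eigenvalues move by $o(1)$, while the higher ones move upward. The index $k$ is thus preserved, and the relative error is $(\frac1{24}+o(1))h^2\lambda_k$.
\end{proof}

\section{Conclusions, further comments, and future work}\label{sec:concl}

For $d\geq2$ and frequencies in the range \eqref{eq:regime}, an admissible Galerkin space affects the Laplace eigenvalues, to leading order, only through its mean energy error on plane waves. Comparing two discretizations over this range therefore reduces to comparing two numbers. For regular isogeometric maps the number is the functional \eqref{eq:QF}, which contains only first derivatives of the map. For linear elements on quasi-uniform planar meshes, equilateral triangles give its smallest possible value.

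The law compares eigenvalues with the same index. In the range \eqref{eq:regime} the scale $h^{2p}\lambda_k^{p+1}$ spans many mean eigenvalue spacings, and we make no claim that the $k$-th discrete eigenfunction is close to the $k$-th exact one.

Several questions remain open. The proof of Theorem \ref{thm:rough} uses compactness, so it gives no explicit dependence of $\eta$ on $\delta$. Proposition \ref{prop:counter} shows that some lower bound on the frequency is necessary, but we do not claim that ours is optimal: for $p=1$ on the square, the indices between $N^{1/2}$ and $N^{2/3}$ are not settled. Variable coefficients and singular geometry maps are not covered. Finally, it would be useful to study the minimizers of $\cQ_p(F)$ on a given domain, and to find the analogue of Theorem \ref{thm:hex} for higher degrees and for tetrahedra.

\end{document}
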